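\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Prof}{\operatorname{Prof}}
\newcommand{\feas}{\Phi_{\mathrm{feas}}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\low}{\Phi_{\mathrm{low}}}

\title[An Excluded-Minor Theorem for Representing MILPs by GNNs]{An Excluded-Minor Theorem for Representing Mixed-Integer Linear Programs by Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

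\begin{document}

\begin{abstract}
Graph neural networks (GNNs) can represent the feasibility and optimal value of all linear programs. They fail on some mixed-integer linear programs (MILPs), and no fixed higher order removes the failure. We find a structure that every such failure requires. If GNNs of high order confuse two MILPs that differ in feasibility or optimal value, then both contain a large clique minor that has an integer variable in every branch set and uses only vertices that color refinement does not single out. Consequently, a minor-closed family of sparsity and integrality patterns can be represented at a fixed order, without random features, if and only if it omits at least one pattern. The same method gives a fixed order for MILPs with bounded subdeterminants and two nonzeros per row outside boundedly many rows and columns. The instances covered need not be identified by the network and need not have a tight linear relaxation.
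\end{abstract}

\maketitle

\section{Introduction}

A mixed-integer linear program (MILP) can be stored as a bipartite graph, with constraints on one side and variables on the other. Since the work of Gasse et al.~\cite{gasse}, graph neural networks (GNNs) acting on this graph have become a standard way to learn solver decisions. Their usefulness depends on how much of the optimization problem they can see.

Chen, Liu, Wang, Lu, and Yin showed that integrality changes the answer. Message-passing GNNs represent feasibility and optimal value for all linear programs (LPs) \cite{chenLP}, but they confuse some feasible MILPs with infeasible ones \cite{chenMILP}. The latter paper restores representability on \emph{unfoldable} instances, where the Weisfeiler--Lehman (WL) test gives every vertex its own color, and it handles the other instances by adding random features. It also reports that substantial folding occurs in about a quarter of MIPLIB 2017. Later work found that second-order GNNs represent strong branching scores \cite{chenSB}, that a second-order architecture suffices for linear semidefinite programs \cite{qian}, and that global attention remains bounded by the WL test \cite{jahin}. Random features have limitations of their own once a single Lipschitz bound is imposed across graph sizes \cite{nerem}.

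The deterministic remedy is to raise the order of the network. No fixed order works for all MILPs, by the construction of Cai, F\"urer, and Immerman~\cite{cfi}. This leads to three questions:
\begin{align}
&\text{What must an MILP contain if GNNs of high order fail on it?}\tag{Q1}\label{q1}\\
&\text{For which sparsity and integrality patterns is a fixed order enough?}\tag{Q2}\label{q2}\\
&\text{Is a fixed order enough when the subdeterminants are bounded?}\tag{Q3}\label{q3}
\end{align}

The positive results known to us use one of two mechanisms. The first is \emph{\textbf{identification}}: the network determines the instance up to isomorphism. This covers unfoldable instances and, by a deep theorem of Grohe~\cite{grohe}, instances whose whole graph excludes a fixed minor. The second is \emph{\textbf{relaxation}}: the network determines a convex relaxation that is exact. This covers LPs \cite{gkms,chenLP}, maximum matching \cite{adh}, and the tractable side of the dichotomy of Dawar and Wang for finite-valued constraint languages \cite{dw}. Neither mechanism suffices for a model in which many discrete decisions interact with many continuous subsystems. The continuous parts can defeat identification, while the discrete parts defeat relaxation.

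\paragraph{\textbf{Our contributions}}
We show that a GNN of fixed order can combine the two mechanisms, even when regions of the two kinds are nested to arbitrary depth and no decomposition is supplied.
\begin{itemize}[leftmargin=*]
\item (Tame MILPs) Call an MILP \emph{tame} if, after deleting a few vertices, each large clique minor lies in a continuous, unimodular, network, or monotone region. We prove that a fixed order represents the feasibility, optimal value, and optimal variable values of tame MILPs (Theorems~\ref{thm:transfer} and~\ref{thm:represent}).
\item (The obstruction) Failure at high order forces a large clique minor of folded vertices with an integer variable in each branch set (Theorem~\ref{thm:obstruction}). This answers \eqref{q1}.
\item (A dichotomy) Every minor-closed family of patterns, except the family of all patterns, is representable at a fixed order (Theorem~\ref{thm:dichotomy}). This answers \eqref{q2} completely for minor-closed families.
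\item (Bounded subdeterminants) The answer to \eqref{q3} is yes for MILPs with two nonzeros per row outside boundedly many rows and columns. It is also yes for integer programs with two nonzeros in all but boundedly many columns (Theorem~\ref{thm:delta}). This includes the classes for which polynomial-time algorithms were found by Fiorini, Joret, Weltge, and Yuditsky~\cite{fjwy} and by Kober~\cite{kober}.
\end{itemize}
Like the theorems of \cite{chenMILP}, these results concern expressive power. We do not bound the size of the networks, and the orders we obtain are large. We leave \eqref{q3} open for general matrices.

The proofs use Grohe's theorem, a linkage lemma of Robertson and Seymour~\cite{rs}, and, for \eqref{q3}, a theorem of Geelen et al.~\cite{ggrsv}. The idea of cutting off clique minors along extremal separations follows Grohe and Marx~\cite{gm}. Graphs that exclude a marked clique minor are studied structurally by Protopapas, Thilikos, and Wiederrecht~\cite{ptw}. The new step is Proposition~\ref{prop:align}. It decomposes two WL-equivalent graphs in parallel, although they need not be isomorphic, and the order it needs does not grow with the depth of the decomposition.

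Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:fail} gives the lower bound. Section~\ref{sec:tame} states the general theorem, and Section~\ref{sec:apps} applies it to the three questions. The proofs for these last two sections are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We consider problems with real data of the form
\begin{equation}\label{milp}
\min_{x\in\bR^n} c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u,\quad x_j\in\bZ\ \ (j\in I),
\end{equation}
where $A\in\bR^{m\times n}$ and $\circ\in\{\le,=,\ge\}^m$. The bounds may be infinite.

\subsection{MILP as a labeled bipartite graph}
We identify \eqref{milp} with the following graph $G$. Constraint $i$ is a vertex $v_i$ labeled $(b_i,\circ_i)$. Variable $j$ is a vertex $w_j$ labeled $(c_j,l_j,u_j,\mathbf 1_{j\in I})$. The two are joined by an edge of weight $A_{ij}$ when $A_{ij}\ne0$. A second instance and its data carry hats.

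Color refinement starts from the vertex labels. It repeatedly appends to each color the multiset of pairs (edge weight, neighbor's color). A vertex is \emph{unfolded} if no other vertex has its stable color. The remaining vertices induce the \emph{folded part} of $G$. The unfoldable instances of \cite{chenMILP} have an empty folded part.

A cycle of $G$ with $2\ell$ edges is \emph{odd} if $(-1)^\ell$ times the product of its weights is negative. For example, the constraints $x_1+x_2=x_2+x_3=x_3+x_1=1$ form an odd cycle.

\subsection{Graph neural networks of order $k$}
For $k\ge2$ we use the folklore GNN \cite{maron,al}. It keeps a vector $e^\ell(\bar y)$ for every $k$-tuple $\bar y$ of vertices. The vector $e^0(\bar y)$ is a learnable function of the labels, equalities, and weights within $\bar y$, and
\[
e^\ell(\bar y)=p^\ell\Big(e^{\ell-1}(\bar y),\ \sum_{z}f^\ell\big(e^{\ell-1}(\bar y[1\leftarrow z]),\dots,e^{\ell-1}(\bar y[k\leftarrow z])\big)\Big).
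\]
Here $\bar y[a\leftarrow z]$ is $\bar y$ with entry $a$ replaced by $z$. After $L$ layers, a graph-level output is a learnable function of $\sum_{\bar y}e^L(\bar y)$. The output for variable $j$ may also use $e^L(w_j,\dots,w_j)$. All learnable functions are arbitrary continuous maps.

The power of these networks is conveniently described by first-order logic with counting quantifiers and a predicate for each vertex or edge label. For tuples in the same graph or in different graphs, write $\bar u\equiv_K\hat u$ if they satisfy the same formulas with at most $K$ variables. For empty tuples we write $G\equiv_K\hat G$. The following facts are standard \cite{cfi,hella,grohe}.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Equivalent tuples have the same equalities, adjacencies, and labels. Their corresponding subtuples are equivalent.
\item If $\bar u\equiv_K\hat u$ and $|\bar u|+d\le K$, then some bijection $\beta$ between the $d$-tuples of the two graphs satisfies $(\bar u,\bar z)\equiv_K(\hat u,\beta(\bar z))$ for all $\bar z$.
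\item Reachability along a definable relation, and the size of a definable set, can be expressed with boundedly many additional variables. In particular, equivalent tuples agree on membership in, and sizes of, the components left by deleting some of their entries, provided enough variables remain.
\end{enumerate}
The formulas in (E3) may depend on the size of the graphs.

We also use the bijective $K$-pebble game \cite{hella}. In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator can keep the pebbled map a partial isomorphism forever if and only if $G\equiv_K\hat G$.

\begin{lemma}[\cite{cfi,maron,al}]\label{lem:gnn}
On a finite dataset, a real-valued target is computed exactly by some GNN of order $k$ if and only if it takes equal values whenever $G\equiv_{k+1}\hat G$. The same holds for targets on variables, with the condition $w_j\equiv_{k+1}\hat w_{\hat\jmath}$.
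\end{lemma}

Indeed, the stable colors of the $k$-dimensional WL test are the classes of $\equiv_{k+1}$. They determine the state of any such GNN. On a finite dataset, continuous maps can encode the colors of every round by distinct unit vectors.

\subsection{Mappings to represent}
Let $\feas(G)\in\{0,1\}$ indicate feasibility, and let $\obj(G)\in[-\infty,\infty]$ be the infimum in \eqref{milp}. A foldable instance may have no optimal solution that is fixed by its symmetries, so an equivariant network cannot always output one. For feasible instances with finite bounds, we therefore use
\[
\low(G)_j=\min\{x_j: x\text{ is an optimal solution}\}.
\]
If the optimal solution is unique, it equals $\low(G)$. In general, fixing one variable at a time to its $\low$ value and reevaluating gives an optimal solution in $n$ steps.

We say that \emph{order $k$ represents} a class of MILPs if, on each finite dataset from the class, GNNs of order $k$ compute exactly $\feas$, the indicator that $\obj$ is finite, the finite values of $\obj$, and $\low$ wherever it is defined. The order must not depend on the dataset or on $m,n$.

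\subsection{Clique minors}
A \emph{$K_r$-model} in a graph is a family of $r$ disjoint, nonempty, connected vertex sets, any two of which are joined by an edge. These sets are its \emph{branch sets}. If fewer than $r$ vertices are deleted, the untouched branch sets lie in one component, which we call the \emph{main component}. A model in an MILP is \emph{integer} if each branch set contains an integer variable.

\section{GNNs of Any Fixed Order May Fail on General Datasets}\label{sec:fail}

We first record a standard consequence of \cite{cfi}, in a form that applies to every parameter used below.

\begin{lemma}\label{lem:lower}
For every $k\ge2$ there are binary programs $G\equiv_{k+1}\hat G$ with $n=O(k)$ variables, exactly one of which is feasible. Their matrices have entries in $\{0,1\}$, two nonzeros in every row but one, and subdeterminants of absolute value at most $2^n$.
\end{lemma}

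\begin{proof}
By \cite{cfi}, there are non-isomorphic colored graphs $Y_0\equiv_{8(k+1)}Y_1$ with $O(k)$ vertices and $N\ge2$ color classes, each of size at most four. Fix an enumeration of every class of $Y_0$.

For $Y\in\{Y_0,Y_1\}$, introduce a binary variable $x_{\bar y}$ for each enumeration $\bar y$ of a class of $Y$. It stands for the map that sends the fixed enumeration of that color to $\bar y$. Impose $x_{\bar y}+x_{\bar z}\le1$ for each ordered pair of distinct enumerations whose maps do not combine into a partial isomorphism. Add the constraint $\sum x_{\bar y}\ge N$ and set $c=0$. This program is feasible exactly when $Y\cong Y_0$.

Apart from the last constraint, its vertices are tuples of at most eight vertices of $Y$. Their labels and adjacencies depend only on colors, equalities, and adjacencies in $Y$. So (E2) gives Duplicator a winning strategy with $k+1$ pebbles on the two programs. The determinant bound is Hadamard's inequality.
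\end{proof}

\section{Tame MILP Problems}\label{sec:tame}

The following definition allows arbitrary behavior away from large clique minors. Near such a minor, it asks for one of four kinds of structure.

\begin{definition}[Tame MILP]\label{def:tame}
A vertex set $E$ of $G$ is \emph{easy} if it is of one of the following kinds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Continuous}: $E$ contains no integer variable.
\item \emph{Unimodular}: all variables in $E$ are integer, and their columns of $A$ form a totally unimodular matrix.
\item \emph{Network}: all variables in $E$ are integer and have at most two nonzeros in $A$, and $G[E]$ has weights $\pm1$ and no odd cycle.
\item \emph{Monotone}: every constraint adjacent to a variable of $E$ belongs to $E$ and has at most two neighbors in $E$, and $G[E]$ has no odd cycle.
\end{enumerate}
For $t\ge1$, the instance $G$ is \emph{$t$-tame} if some set $U$ of unfolded vertices has the following property. For every $K_{2t+1}$-model in $G-U$, there is a set $Z$ of at most $t$ vertices such that the main component of $G-U-Z$ is easy.
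\end{definition}

The set $U$ may be empty or arbitrarily large. The set $Z$ and the kind of easy set may change from one model to another. All LPs and all unfoldable MILPs are $1$-tame, and an MILP with no $K_{2t+1}$ minor is $t$-tame.

Our main theorem says that a tame instance can match every solution of every instance that a GNN confuses with it.

\begin{theorem}\label{thm:transfer}
For every $t$ there is $K=K(t)\ge3$ with the following property. Let $G$ be $t$-tame, and let $\hat G$ be any MILP with $G\equiv_K\hat G$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every feasible point $\hat x$ of $\hat G$, there is a feasible point $x$ of $G$ with $c^\top x\le\hat c^\top\hat x$. Given one pair of variables with $w_j\equiv_K\hat w_{\hat\jmath}$, we may also require $x_j=\hat x_{\hat\jmath}$.
\item If continuous sets alone witness that $G$ is $t$-tame, then the conclusion of (i) also holds with $G$ and $\hat G$ exchanged.
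\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:represent}
Order $K(t)$ represents the class of all $t$-tame MILPs.
\end{theorem}

The proof of Theorem~\ref{thm:transfer} is an induction over connected parts of $G$ with at most $2t+1$ boundary vertices. If the boundary roots a $K_{2t+1}$-model, tameness separates an easy region from smaller parts. We then transfer the solution across the easy region by averaging and rounding. Otherwise, all large clique minors can be cut off in a way that both instances agree on. What remains excludes a minor, so the two remainders are isomorphic and the solution can be copied. The details are in Appendix~\ref{app:tame}.

\section{Excluded Minors and Bounded Subdeterminants}\label{sec:apps}

We now answer the three questions, beginning with \eqref{q1}.

\begin{theorem}\label{thm:obstruction}
For every $s$ there are $t$ and $K$ with the following property. If the folded part of $G$ has no integer $K_s$-model, then $G$ is $t$-tame, and every MILP $\hat G\equiv_K G$ has the same feasibility and optimal value as $G$.
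\end{theorem}

For an example, take a planar binary program. Replace any number of its two-variable constraints by arbitrary LP blocks, each sharing only those two variables with the rest. The result has no integer $K_5$-model. Such instances have unboundedly many integer variables and arbitrarily large clique minors. They are NP-hard, and no fixed order identifies them all, because the blocks can encode the graphs of \cite{cfi}.

For \eqref{q2}, a \emph{pattern} is a graph with some vertices marked. The pattern of an MILP is its underlying graph with the integer variables marked. A \emph{minor} of a pattern is obtained by deleting vertices or edges, removing marks, and contracting edges. A contracted vertex is marked if either end was marked.

\begin{theorem}\label{thm:dichotomy}
Let $\calP$ be a minor-closed family of patterns. Some fixed order represents all MILPs whose pattern lies in $\calP$ if and only if $\calP$ is not the family of all patterns.
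\end{theorem}

For \eqref{q3}, an integer matrix is \emph{totally $\Delta$-modular} if all its square submatrices have determinant at most $\Delta$ in absolute value. Such matrices can have arbitrarily large integer clique models, so the other kinds of easy sets are needed.

\begin{theorem}\label{thm:delta}
For all integers $\Delta\ge1$ and $h\ge0$ there is $t$ such that an MILP with a totally $\Delta$-modular matrix is $t$-tame in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Deleting at most $h$ rows and $h$ columns leaves at most two nonzeros in each row.
\item All variables are integer, and all but at most $h$ columns have at most two nonzeros.
\end{enumerate}
Hence an order depending only on $\Delta$ and $h$ represents these MILPs.
\end{theorem}

Theorems~\ref{thm:dichotomy} and~\ref{thm:delta} place no restriction on $b,c,l,u$. They therefore apply to every subproblem produced by branching or by fixing variables. In particular, once the finitely many intermediate subproblems are added to a dataset, one GNN finds an optimal solution of each bounded feasible instance by sequential fixing.

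By Lemma~\ref{lem:lower}, the order must grow at least linearly in $t$, in $s$, and, when $h\ge1$, in $\log\Delta$.

\section{Conclusion}

Folding obstructs GNNs of every fixed order only when the folded vertices contain large integer clique minors. Even these minors are harmless inside unimodular, network, or monotone regions. This gives a complete classification of minor-closed families of patterns, and a positive answer for two broad classes with bounded subdeterminants. The orders come from graph minor theory and are too large to test numerically. It remains open whether they can be made linear in $s$ and in $\log\Delta$, and whether a fixed order represents all totally $\Delta$-modular pure integer programs.

\appendix

\section{Proofs for Section~\ref{sec:tame}}\label{app:tame}

\subsection{Tools from graph minor theory}
For a vertex set $D$, let $N(D)$ be the set of its neighbors outside $D$. Put $N[D]=D\cup N(D)$ and $\partial D=|N(D)|$. Comparing the contribution of each vertex to the two sides gives
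\begin{align}
\partial(D_1\cap D_2)+\partial(D_1\cup D_2)&\le\partial D_1+\partial D_2,\label{sub}\\
\partial(D_1\setminus N[D_2])+\partial(D_2\setminus N[D_1])&\le\partial D_1+\partial D_2.\label{posi}
\end{align}
Branch sets are connected and pairwise adjacent. Hence, for any clique model,
\begin{equation}\label{all}
\text{if $D$ contains one branch set, it contains every branch set that misses $N(D)$.}
\end{equation}

\begin{theorem}[Grohe {\cite[Chapter 18]{grohe}}]\label{thm:grohe}
For every $r$ there is $\kappa(r)$ such that, if a labeled graph $T$ has no $K_r$ minor and $\hat T$ is any labeled graph with $T\equiv_{\kappa(r)}\hat T$, then $T\cong\hat T$.
\end{theorem}

The labeled statement follows from the unlabeled one. Subdivide every edge, and encode the finitely many labels that occur by numbers of pendant leaves. For $r\ge4$ this creates no $K_r$ minor, and one pebble on the new graph is simulated by two on the old graph. In particular, $\kappa(r)$ does not depend on the number of labels.

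\begin{lemma}[Robertson and Seymour {\cite[Section 5]{rs}}]\label{lem:rs}
For every $s$ there is $\rho(s)>2s$ with the following property. Consider a graph, a set $S$ of at most $s$ vertices, and a clique model with at least $\rho(s)$ branch sets. Suppose that no set $D$ with $D\cap S=\emptyset$ and $\partial D<|S|$ contains a branch set. Then the graph has a $K_{|S|}$-model with one vertex of $S$ in each branch set.
\end{lemma}

\subsection{Pieces and alignments}
Fix $q\ge1$ and labeled graphs $\Gamma,\hat\Gamma$. Every tuple below has length bounded in terms of $q$, and every formula uses a number of variables bounded in terms of $q$. We choose $K$ larger than all these bounds and write $\equiv$ for $\equiv_K$. The bounds do not depend on $K$ or on the graphs.

A \emph{piece} is a nonempty connected vertex set $D$. An \emph{ordered piece} is a pair $(\bar y,D)$, where $\bar y$ lists $N(D)$ without repetition. Its \emph{names} are the tuples $(\bar y,w)$ with $w\in D$. A name determines $D$ as the component of $\Gamma-\bar y$ that contains $w$.

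Two ordered pieces are \emph{matched} if they have equivalent names. We then identify their boundaries in the listed order.

\begin{lemma}\label{lem:count}
Being matched is an equivalence relation, and matched pieces have the same size. Moreover, let $\bar u\equiv\hat u$ be tuples in $\Gamma$ and $\hat\Gamma$. Then the ordered pieces of the two graphs with any given bounded boundary size can be paired bijectively so that paired pieces have names with
\[
(\bar u,\bar y,w)\equiv(\hat u,\hat y,\hat w).
\]
\end{lemma}

\begin{proof}
Associate with $(\bar y,D)$ the multiset of equivalence classes of the tuples $(\bar u,\bar y,w)$, $w\in D$. In $\hat\Gamma$, use $\hat u$ in place of $\bar u$.

Suppose two such multisets share an element; the pieces may lie in the same graph or in different graphs. Apply (E2) to the two equivalent tuples. By (E3), the resulting vertex bijection maps one piece onto the other. By (E1), the two multisets are then equal. With $\bar u$ empty, this proves the first sentence.

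Being a name is expressible. So by (E2), the sum of all these multisets is the same in both graphs. Since any two of them are equal or disjoint, each occurs equally often in $\Gamma$ and $\hat\Gamma$.
\end{proof}

The \emph{type} of an ordered piece is its class under matching. An \emph{alignment} of matched pieces $C,\hat C$ consists of the following.
\begin{itemize}[leftmargin=*]
\item Pairwise disjoint and nonadjacent pieces $D_1,\dots,D_p\subseteq C$, and pairwise disjoint and nonadjacent pieces $\hat D_1,\dots,\hat D_p\subseteq\hat C$. These are its \emph{parts}.
\item An isomorphism $\psi$ between the labeled graphs induced on $N[C]\setminus\bigcup D_a$ and $N[\hat C]\setminus\bigcup\hat D_a$. It must extend the identification of $N(C)$ with $N(\hat C)$, and each $D_a$ must be matched to $\hat D_a$ with boundaries identified by $\psi$.
\end{itemize}

\begin{lemma}\label{lem:split}
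Let $C,\hat C$ be matched, and let $Z\subseteq C$ have bounded size. Then there is an alignment whose parts in $C$ are the components of $\Gamma[C]-Z$.
\end{lemma}

\begin{proof}
Let $\bar z$ list $Z$. By (E2), equivalent names of $C$ and $\hat C$ extend to $(\bar s,w,\bar z)\equiv(\hat s,\hat w,\hat z)$. By (E3), $\hat z$ lies in $\hat C$. Let $\psi$ send $(\bar s,\bar z)$ to $(\hat s,\hat z)$.

The components in question are the pieces in $C\setminus Z$ whose boundary lies in $N(C)\cup Z$. Order each boundary as a subtuple of $(\bar s,\bar z)$. These conditions are expressible, so the bijection of Lemma~\ref{lem:count} restricts to the required pairing.
\end{proof}

The \emph{folio} of a piece $C$ is the set of graphs $F$ on $N(C)$ with the following property: there are disjoint connected sets $B_y$, for $y\in N(C)$, such that $y\in B_y\subseteq C\cup\{y\}$ and $B_y$ is adjacent to $B_z$ whenever $yz$ is an edge of $F$. The piece is \emph{rich} if its folio contains the complete graph. In that case it contains every graph on $N(C)$.

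\begin{lemma}\label{lem:folio}
If corresponding parts of an alignment have equal folios, then so do $C$ and $\hat C$.
\end{lemma}

\begin{proof}
We claim that $F$ is in the folio of $C$ exactly when it can be realized, with the same roots, after each $D_a$ is deleted and the edges of some graph $F_a$ from its folio are added. This description is preserved by $\psi$.

One direction follows by contracting the sets that realize the $F_a$. For the other, let $(B_y)$ realize $F$. Each component of $B_y\cap D_a$ is adjacent to a vertex of $B_y\cap N(D_a)$, since $B_y$ is connected and $y\notin D_a$. Contract it into one such vertex, and delete the unused vertices of $D_a$. The edges created on $N(D_a)$ form a graph in the folio of $D_a$. The contracted sets still realize $F$.
\end{proof}

\subsection{Aligning pieces that are not rich}

\begin{proposition}\label{prop:align}
For every $q$ there is $K$ such that any matched pieces $C,\hat C$ with $\partial C\le q+1$ have the following properties.
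\begin{enumerate}[label=(\roman*),leftmargin=*]
\item They have the same folio.
\item If $\partial C\le q$, or if $C$ is not rich, then they have an alignment whose parts are proper subsets with at most $q+1$ boundary vertices.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|C|$, for all pairs of graphs at once. It suffices to prove (ii) at each size. Indeed, (i) is trivial when both pieces are rich. Otherwise we apply (ii), exchanging the two graphs if necessary, and then use induction and Lemma~\ref{lem:folio}.

If $\partial C\le q$, apply Lemma~\ref{lem:split} with $Z$ a single vertex of $C$. From now on, assume that $\partial C=q+1$ and that $C$ is not rich. Put $r=\rho(q+1)+4q$.

\smallskip
\emph{Step 1: a nested family.}
A \emph{core} is a set $W\subseteq C$ of $r$ vertices such that, for every set $Z$ of at most $2q$ vertices, some component of $\Gamma-Z$ contains more than half of $W$. A set $D\subseteq C$ \emph{traps} $W$ if $\partial D\le q$ and $D$ contains more than half of $W$. For a trapped core $W$, choose a trapping set $D_W$ that minimizes $\partial D_W$ and, subject to this, $|D_W|$.

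The component of $\Gamma-N(D_W)$ that contains most of $W$ lies in $D_W$, and its boundary lies in $N(D_W)$. By minimality it equals $D_W$. So $D_W$ is a piece, and $D_W\ne C$ because $\partial C=q+1$.

Let $D_1,D_2$ be such choices for cores $W_1,W_2$. Let $L_a$ be the component of $\Gamma-(N(D_1)\cup N(D_2))$ that contains most of $W_a$. Then $L_a\subseteq D_a$. Also, $L_1$ lies either inside $D_2$ or outside $N[D_2]$, and symmetrically for $L_2$.

Suppose $L_1\subseteq D_2$. The set $D_1\cup D_2$ contains most of $W_2$, so $\partial(D_1\cup D_2)\ge\partial D_2$. By \eqref{sub}, $\partial(D_1\cap D_2)\le\partial D_1$. Since $D_1\cap D_2\supseteq L_1$, minimality gives $D_1\subseteq D_2$. Likewise, $L_2\subseteq D_1$ implies $D_2\subseteq D_1$.

In the remaining case, $D_1\setminus N[D_2]$ contains most of $W_1$, and $D_2\setminus N[D_1]$ contains most of $W_2$. Their boundary sizes are therefore at least $\partial D_1$ and $\partial D_2$. By \eqref{posi}, equality holds in both. Minimality now gives $D_1\cap N[D_2]=\emptyset$.

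Taking $W_1=W_2$ shows that $D_W$ is unique. Let $\calF$ consist of the inclusion-maximal sets among those $D_W$ that are rich. Its members are pairwise disjoint and nonadjacent. Nothing in this step used that $C$ is not rich, so we can define $\hat\calF$ in $\hat C$ in the same way.

\smallskip
\emph{Step 2: the two families correspond.}
Fix equivalent names $\bar u_0,\hat u_0$ of $C,\hat C$. We claim that if $(\bar u_0,\bar d)\equiv(\hat u_0,\hat d)$, then $\bar d$ names a member of $\calF$ exactly when $\hat d$ names a member of $\hat\calF$.

The statement that $\bar d$ names some $D_W$ is expressible with boundedly many variables. It quantifies over $W$, over the sets $Z$, and over the names of competing trapping pieces, and it uses (E3). Only connected competitors need to be checked, because the minimizer is connected.

Next, matched proper subpieces are both rich or both not rich, by the induction hypothesis for (i). Finally, suppose a larger rich set $D_{W'}$ contains the piece named by $\bar d$. Append a name of $D_{W'}$ and apply (E2). This gives a larger rich set of the same form on the other side. The argument is symmetric, which proves the claim.

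\smallskip
\emph{Step 3: the remainder excludes a minor.}
Let $T$ be the graph induced on $N[C]\setminus\bigcup\calF$, with $N(D)$ made into a clique for every $D\in\calF$. The members of $\calF$ are rich, disjoint, and nonadjacent. So $T$ is a minor of $\Gamma[N[C]]$, with each vertex of $T$ lying in the set that represents it.

Suppose $T$ has a $K_{r+q+1}$-model. Discard the branch sets that meet $N(C)$, and lift $r$ of the others to $\Gamma[C]$. Choose from each a vertex outside $\bigcup\calF$, and let $W$ be the set of chosen vertices. Since $r-2q>r/2$, the set $W$ is a core.

As $C$ is not rich, Lemma~\ref{lem:rs}, applied in $\Gamma[N[C]]$ with $S=N(C)$, gives a set $D\subseteq C$ with $\partial D\le q$ that contains a branch set. By \eqref{all}, $D$ traps $W$. So $D_W$ exists.

The branch sets that miss $N(D_W)$ form a connected set containing most of $W$. Hence they lie in $D_W$, and there are at least $r-q\ge\rho(q+1)$ of them. If $D_W$ were not rich, Lemma~\ref{lem:rs} in $\Gamma[N[D_W]]$ would give a subset of $D_W$ with smaller boundary that contains a branch set. By \eqref{all}, that subset would trap $W$, contrary to the choice of $D_W$.

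Thus $D_W$ is rich and lies in a member of $\calF$. This contradicts $W\cap\bigcup\calF=\emptyset$. So $T$ has no $K_{r+q+1}$ minor.

\smallskip
\emph{Step 4: the isomorphism.}
Build a labeled graph $T^*$ from $\Gamma[N[C]\setminus\bigcup\calF]$ as follows, using new labels throughout.
\begin{itemize}[leftmargin=*]
\item Add to each vertex of $N(C)$ a label giving its position in the boundary order.
\item For each $D\in\calF$ and each ordering $\bar y$ of $N(D)$, add a vertex labeled by the type of $(\bar y,D)$. Join it to each $y_a$ by an edge labeled $a$.
\item Join any two new vertices that belong to the same $D$ by an edge with a special label.
\end{itemize}
The graph $T^*$ is a subgraph of a clique-sum of $T$ and complete graphs on at most $q+q!$ vertices. It therefore has no $K_{r^*}$ minor, where $r^*=r+q+q!+1$. Construct $\hat T^*$ in the same way from $\hat C$.

Duplicator wins the bijective $\kappa(r^*)$-pebble game on $T^*$ and $\hat T^*$ as follows. Represent an old vertex by itself, and a new vertex by a name of its ordered piece. She maintains that $\bar u_0$, followed by representatives of the pebbled vertices, is equivalent to the corresponding tuple in $\hat\Gamma$.

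When a pair of pebbles is lifted, she takes the bijection of (E2) on old vertices and the bijection of Lemma~\ref{lem:count} on new vertices. By Step~2, the latter preserves membership in $\calF$. By Step~2 and (E2), the former preserves membership in $N[C]\setminus\bigcup\calF$. So they combine into a bijection from $T^*$ to $\hat T^*$, and the invariant is maintained. By (E1) and (E3), the invariant makes the pebbled map a partial isomorphism. The tuples involved have length at most $(q+2)(\kappa(r^*)+1)$, which depends only on $q$.

Theorem~\ref{thm:grohe} gives an isomorphism $T^*\to\hat T^*$. Let $\psi$ be its restriction to the old vertices. The special edges make it pair the members of $\calF$ with those of $\hat\calF$. The type labels and numbered edges show that paired pieces are matched through $\psi$. This is the required alignment.
\end{proof}

\begin{remark}
Proposition~\ref{prop:align}(i) holds for arbitrary graphs. Apply it to the components left by deleting a bounded tuple of terminals, and glue as in Lemma~\ref{lem:folio}. It follows that a WL test of fixed dimension determines whether a fixed number of terminal pairs can be joined by vertex-disjoint paths.
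\end{remark}

\subsection{Transferring solutions}
Let $G$ be $t$-tame with set $U$, let $G\equiv\hat G$, and put $q=2t$. Each unfolded vertex is singled out by a formula with two variables. So $\hat G$ has a corresponding set of vertices, which induces an isomorphic labeled subgraph. We call this set $U$ as well.

Put $\Gamma=G-U$ and $\hat\Gamma=\hat G-U$, and append to each vertex label its weights to the vertices of $U$. A formula about $\Gamma$ translates into a formula about $G$ with the same number of variables, provided that number is at least two. Hence $\Gamma\equiv\hat\Gamma$, and equivalent vertices outside $U$ remain equivalent. From now on, pieces and $N(\cdot)$ refer to $\Gamma$ and $\hat\Gamma$.

The \emph{terminals} of a piece $C$ are the vertices of $N(C)\cup U$. An \emph{assignment} of $C$ gives values to the variables in $C$ and to the terminal variables. It must satisfy the constraints in $C$, and the bounds and integrality conditions of the variables in $C$. Its \emph{cost} is $\sum_{w_j\in C}c_jx_j$. Its \emph{trace} records the value of each terminal variable, and the sum $\sum_{w_j\in C}A_{ij}x_j$ for each terminal constraint $v_i$. Define
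\[
\Prof(C)=\{(z,\gamma):\text{some assignment of $C$ has trace $z$ and cost at most $\gamma$}\}.
\]

\begin{lemma}\label{lem:glue}
If $\Prof(\hat D_a)\subseteq\Prof(D_a)$ for all parts of an alignment, then $\Prof(\hat C)\subseteq\Prof(C)$.
\end{lemma}

\begin{proof}
Take an assignment of $\hat C$. Copy its values on $U$, and copy them through $\psi$ outside the parts. In each $D_a$, use an assignment with the same trace as in $\hat D_a$ and no greater cost. The constraints inside the parts then hold. Every other constraint, including each terminal, receives the same contribution from each part and from each copied variable as its counterpart does.
\end{proof}

The next proof starts with the averaging argument used for LPs \cite{gkms,chenLP}. Its last case is the usual threshold rounding for constraints with a lattice structure, which monotone systems are known to have \cite{hn}.

\begin{lemma}\label{lem:easy}
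Let $D$ be a piece with $\partial D\le3t+1$ that lies in an easy set $E$, and let $\hat D$ be matched to $D$. Then $\Prof(\hat D)\subseteq\Prof(D)$. If $E$ is continuous, equality holds.
\end{lemma}

\begin{proof}
The case $|D|=1$ is immediate from (E1). Otherwise $D$ contains a constraint $d$. By the proof of Lemma~\ref{lem:count}, there are equivalent names $(\bar y,d)\equiv(\hat y,\hat d)$. Color each $z\in D$ by the class of $(\bar y,d,z)$, and color $\hat D$ in the same way. Give each terminal a color shared only with its counterpart.

By (E1)--(E3), each color occurs equally often on the two sides. Vertices of $D\cup\hat D$ with the same color have the same label. They also have the same number of neighbors of each color joined by each weight.

Fix an assignment $\hat x$ of $\hat D$, and copy its values on the terminal variables. We need values on $D$, of no greater cost, that respect bounds and integrality and satisfy
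\begin{equation}\label{need}
a_i(x):=\sum_{w_j\in D}A_{ij}x_j\in J_i
\end{equation}
for every constraint $v_i$ that lies in $D$ or is a terminal. For $v_i\in D$, the closed interval $J_i$ expresses the constraint, given the copied values. For a terminal, $J_i$ is the single value in the trace. In both cases $J_i$ depends only on the color of $v_i$, and $\hat x$ satisfies the corresponding conditions in $\hat D$.

Let $\bar x_j$ be the mean of $\hat x$ over the variables with the color of $w_j$. Then $\bar x$ and $\hat x$ have the same cost. Moreover,
\begin{equation}\label{mean}
a_i(\bar x)\text{ is the mean of $\hat a_{\hat\imath}(\hat x)$ over the constraints $\hat v_{\hat\imath}$ with the color of $v_i$.}
\end{equation}
To see this, take a constraint color of size $p$ and a variable color of size $p'$. On both sides, the block between them has a constant row sum $\alpha$ and a constant column sum $\alpha'$, with $p\alpha=p'\alpha'$. If $\hat x$ sums to $X$ on the variable color, the block contributes $\alpha X/p'=\alpha'X/p$ to both quantities in \eqref{mean}.

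\smallskip
\emph{Continuous case.} By \eqref{mean} and convexity, $\bar x$ satisfies \eqref{need} and the bounds. The piece $\hat D$ has no integer variable either, so the reverse inclusion follows by symmetry.

\smallskip
\emph{Unimodular case.} Let $M$ be the matrix of the forms $a_i$. It is totally unimodular. By the Hoffman--Kruskal theorem \cite[Chapter 19]{schrijver}, the polytope
\begin{equation}\label{round}
\lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil,\qquad \lfloor M\bar x\rfloor\le Mx\le\lceil M\bar x\rceil
\end{equation}
is integral. It contains $\bar x$, so it contains an integer point $x$ of no greater cost. Each $\bar x_j$ is a mean of integers within the bounds of $w_j$. By \eqref{mean}, each $a_i(\bar x)$ is a mean of integers in $J_i$. Rounding such a mean in either direction stays in the same interval. So $x$ satisfies the bounds and \eqref{need}.

\smallskip
\emph{Network case.} Call a variable color \emph{outer} if its variables are adjacent to a terminal constraint. Let $M$ have the row $a_i$ for each constraint in $D$, and the indicator row of each outer color. A variable of an outer color has at most one neighbor in $D$, so each column of $M$ has at most two nonzeros.

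Give each step $v_i,w_j,v_{i'}$ in $D$ with $i\ne i'$ the sign $-A_{ij}A_{i'j}$. Since $D$ is connected and has no odd cycle, all sequences of steps from $d$ to $v_i$ have the same product of signs, say $\sigma_i$. By (E3), $\sigma_i$ depends only on the color of $v_i$. Multiply row $a_i$ by $\sigma_i$. Any column with two nonzeros in these rows now has one of each sign. Within an outer color, all nonzeros in these rows have the same sign, and we give the indicator row the opposite sign. Every column then has at most one $+1$ and at most one $-1$. So $M$ is totally unimodular.

Round as in \eqref{round}. The bounds and the constraints in $D$ hold as before. The sum of $\bar x$ over an outer color equals the corresponding sum of $\hat x$. It is an integer, so rounding preserves it. For a terminal constraint, $a_i$ is a linear combination of these sums, so its value is preserved too.

\smallskip
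\emph{Monotone case.} Each form $a_i$ involves at most two variables. Since $G[E]$ has no odd cycle, there are signs $\sigma_j$ such that $A_{ij}\sigma_j$ and $A_{ij'}\sigma_{j'}$ have opposite signs whenever $a_i$ involves two variables $w_j,w_{j'}$.

Let $Y_j$ be the value of $\hat x$ at a uniformly random variable with the color of $w_j$. For $\theta\in(0,1)$, let $Q_j(\theta)$ be the lower $\theta$-quantile of $\sigma_jY_j$, and put $x_j(\theta)=\sigma_jQ_j(\theta)$. This is a possible value of $Y_j$, so it respects bounds and integrality. Also, $\int_0^1x_j(\theta)\,d\theta=\bar x_j$.

Condition \eqref{need} is immediate when $a_i$ involves at most one variable. Suppose it involves $w_j$ and $w_{j'}$. Choose a uniformly random constraint of $\hat G$ with the color of $v_i$. Pair its two neighbors in $\hat D$ with $w_j,w_{j'}$ according to color and weight, breaking a tie at random. By the regularity of the coloring, each neighbor is uniform in its color. We obtain a coupling of $Y_j$ and $Y_{j'}$ in which, after ordering $j,j'$ suitably,
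\[
\alpha\,\sigma_jY_j-\alpha'\sigma_{j'}Y_{j'}\in J_i\quad\text{always},\qquad \alpha=|A_{ij}|,\quad\alpha'=|A_{ij'}|.
\]
Quantiles preserve pointwise inequalities and commute with increasing affine maps. Applying this at each finite endpoint of $J_i$ gives $\alpha Q_j(\theta)-\alpha'Q_{j'}(\theta)\in J_i$. So every $x(\theta)$ satisfies \eqref{need}. The mean cost over $\theta$ is the cost of $\hat x$, so some $\theta$ gives no greater cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We show by induction on $|C|$ that
\begin{equation}\label{main}
\Prof(\hat C)\subseteq\Prof(C)\quad\text{for all matched pieces with }\partial C\le2t+1.
\end{equation}
If $\partial C\le2t$ or $C$ is not rich, this follows from Proposition~\ref{prop:align}(ii), induction, and Lemma~\ref{lem:glue}.

Otherwise $\Gamma$ has a $K_{2t+1}$-model with one vertex of $N(C)$ in each branch set. Tameness gives a set $Z$ with $|Z|\le t$ such that the main component $E$ of $\Gamma-Z$ is easy. At most $t$ branch sets meet $Z$, so $|N(C)\setminus E|\le t$. Apply Lemma~\ref{lem:split} to $Z\cap C$, and let $D$ be one of the parts.

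If $D\subseteq E$, then $\partial D\le3t+1$ and Lemma~\ref{lem:easy} applies. If not, $D$ lies in another component of $\Gamma-Z$. Then $N(D)\subseteq Z\cup(N(C)\setminus E)$, so $\partial D\le2t$. In particular $D\ne C$, and induction applies. Lemma~\ref{lem:glue} now gives \eqref{main}.

By Lemma~\ref{lem:count}, the components of $\Gamma$ and $\hat\Gamma$ can be paired into matched pieces. Given a feasible $\hat x$, copy its values on $U$ and apply \eqref{main} to each pair. As in Lemma~\ref{lem:glue}, the result is feasible for $G$ and has no greater cost.

Now suppose $w_j\equiv\hat w_{\hat\jmath}$. If $w_j\in U$, its value has already been copied. Otherwise, apply Lemma~\ref{lem:count} with $\bar u=(w_j)$ to pair the components of $\Gamma-w_j$ and $\hat\Gamma-\hat w_{\hat\jmath}$, and copy the value of this variable as well. This proves (i).

If only continuous sets occur, Lemma~\ref{lem:easy} gives equality. Alignments are symmetric, so the same induction gives equality in \eqref{main}. This proves (ii).
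\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:represent}]
For two equivalent $t$-tame instances, Theorem~\ref{thm:transfer}(i) applies in both directions. So they have the same feasibility and optimal value. It follows that optimal solutions transfer to optimal solutions, and hence equivalent variables take the same set of values at optimal solutions. Thus $\low$ agrees on equivalent variables. Apply Lemma~\ref{lem:gnn}.
\end{proof}

\section{Proofs for Section~\ref{sec:apps}}

We use a standard consequence of Lemma~\ref{lem:rs}; see also \cite{ptw}.

\begin{lemma}\label{lem:roots}
Consider a graph, a vertex set $R$, and a clique model with at least $\rho(s)$ branch sets. Either the graph has a $K_s$-model whose branch sets all meet $R$, or deleting fewer than $s$ vertices leaves a main component disjoint from $R$.
\end{lemma}

\begin{proof}
Call $S\subseteq R$ \emph{linked} if $|S|\le s$ and no set $D$ with $D\cap S=\emptyset$ and $\partial D<|S|$ contains a branch set. Take a maximal linked set $S$. If $|S|=s$, apply Lemma~\ref{lem:rs}. If $|S|<s$ and $S=R$, delete $S$.

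Otherwise, consider the sets $D$ that avoid $S$, contain a branch set, and have $\partial D\le|S|$. By \eqref{all} and $\rho(s)>2s$, any two of them contain a common branch set. Their union has boundary size at least $|S|$, since $S$ is linked. So by \eqref{sub} this family is closed under intersection. By maximality of $S$, each vertex of $R\setminus S$ is avoided by some member. The smallest member $D$ therefore avoids $R$. Delete $N(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $U$ be the set of all unfolded vertices, and let $t=\rho(s)$. Apply Lemma~\ref{lem:roots} in $G-U$, with $R$ the set of its integer variables. For every $K_{2t+1}$-model, deleting fewer than $s\le t$ vertices leaves a continuous main component. So $G$ is $t$-tame, and both parts of Theorem~\ref{thm:transfer} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\calP$ contains all patterns, use Lemmas~\ref{lem:lower} and~\ref{lem:gnn}. Otherwise $\calP$ omits a pattern, say on $s$ vertices. That pattern is a minor of $K_s$ with all vertices marked. So no MILP with pattern in $\calP$ has an integer $K_s$-model. Apply Theorems~\ref{thm:obstruction} and~\ref{thm:represent}.
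\end{proof}

For Theorem~\ref{thm:delta} we need one more known result.

\begin{theorem}[Geelen, Gerards, Reed, Seymour, and Vetta \cite{ggrsv}]\label{thm:odd}
For every $\ell$, the following holds for every graph with a clique model that has sufficiently many branch sets. Either the graph has an odd $K_\ell$ minor, or there is a set $X$ of fewer than $8\ell$ vertices such that, after deleting $X$, the block that meets all branch sets disjoint from $X$ is bipartite.
\end{theorem}

The only property of an odd $K_\ell$ minor that we use is that it contains $\lfloor\ell/3\rfloor$ vertex-disjoint cycles of odd length.

\begin{lemma}\label{lem:bip}
Suppose a graph has no $\lambda+1$ vertex-disjoint cycles of odd length. For every clique model with sufficiently many branch sets, in terms of $\lambda$, deleting at most $25(\lambda+1)$ vertices leaves a bipartite main component.
\end{lemma}

\begin{proof}
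Theorem~\ref{thm:odd} with $\ell=3(\lambda+1)$ gives a set $X$ and a bipartite block $B$. The component containing $B$ consists of $B$ and of disjoint subgraphs $H_y$, $y\in B$, where $H_y$ meets $B$ only in $y$. Every cycle of this component lies in $B$ or in one $H_y$. At most $\lambda$ of the $H_y$ contain a cycle of odd length. Delete $X$ and the corresponding vertices $y$. An untouched branch set contains a surviving vertex of $B$. So the main component avoids all these $H_y$ and is bipartite.
\end{proof}

The bounds on odd cycles and large entries below are of the kind used in \cite{fjwy}. The treatment of exceptional rows follows the rooted-minor argument of \cite{aprile,kober}.

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Take $U=\emptyset$ and $\lambda=\lfloor\log_2\Delta\rfloor$. Fix a clique model with sufficiently many branch sets. It suffices to make its main component easy by deleting a number of vertices bounded in terms of $\Delta$ and $h$. At each stage we discard the branch sets that have been touched.

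First delete the exceptional rows and columns, obtaining $G_0$. Call the constraints of $G_0$ \emph{links} in case (i), and call its variables \emph{links} in case (ii). Every link has degree at most two in $G_0$.

\smallskip
\emph{Large entries.}
Take a maximal matching among the edges of $G_0$ whose weight has absolute value at least two. Draw an arc from one matching edge to another if the link of the first is adjacent to the non-link end of the second. This digraph has out-degree at most one, so its underlying graph is $3$-colorable. Each color class gives a diagonal submatrix of $A$, and hence has size at most $\lambda$. Delete the at most $6\lambda$ matched vertices. The resulting graph $G_1$ has weights $\pm1$.

\smallskip
\emph{Odd cycles.}
A link on a cycle of $G_1$ has both of its neighbors on that cycle. So the vertices of disjoint cycles select a block-diagonal square submatrix of $A$. The determinant of each block has exactly two nonzero terms, and they have the same sign if the cycle is odd. Hence $G_1$ has at most $\lambda$ disjoint odd cycles.

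At every link with two edges of equal weight, subdivide one of those edges. A cycle of $G_1$ is odd exactly when its subdivision has odd length. Apply Lemma~\ref{lem:bip} to the subdivided graph, and replace each deleted subdivision vertex by its link. We have then deleted boundedly many vertices of $G_1$, and the main component $E_1$ has no odd cycle. In case (ii), $E_1$ is a network set, and we are done.

\smallskip
\emph{Exceptional rows.}
In case (i), let $R$ be the set of variables of $E_1$ that occur in an exceptional row. Choose signs $\sigma_j$ so that $\sigma_jA_{ij}=-\sigma_{j'}A_{ij'}$ whenever a link $v_i\in E_1$ has two neighbors $w_j,w_{j'}\in E_1$.

Let $v_e$ be an exceptional row, and let $Y\subseteq E_1$ be connected and contain a variable. Choose links of $Y$ that form a spanning tree on its variables. Together with $v_e$, they select a square submatrix of $A$ on these variables. After the columns are scaled by $\sigma$, its tree rows form an oriented incidence matrix. Its determinant is therefore the sum of the remaining row, up to sign. Thus
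\begin{equation}\label{tree}
\Big|\sum_{w_j\in Y}\sigma_jA_{ej}\Big|\le\Delta.
\end{equation}

Suppose $G[E_1]$ has a clique model $B_0,B_1,\dots,B_{2h\Delta+1}$ whose branch sets all meet $R$. For each $a\ge1$, take a shortest path $P_a$ in $B_a$ from a neighbor of $B_0$ to $R$. Only its last vertex lies in $R$. Some exceptional row $v_e$ contains at least $2\Delta+1$ of these last vertices.

Let $Y_+$ be the union of $B_0$ and the paths whose last vertex $w_j$ has $\sigma_jA_{ej}>0$. Define $Y_-$ in the same way for $\sigma_jA_{ej}<0$. Both sets are connected, and their sums in \eqref{tree} differ by at least $2\Delta+1$. This is a contradiction.

By Lemma~\ref{lem:roots}, deleting at most $2h\Delta+1$ further vertices therefore leaves a main component disjoint from $R$. Finally, for each link deleted so far, delete its at most two neighbors in $G_0$. Let $E$ be the resulting main component. No deleted constraint is adjacent to a variable of $E$. Each constraint of $E$ has at most two neighbors in $E$, and $G[E]$ has no odd cycle. So $E$ is monotone.

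The last sentence of the theorem follows from Theorem~\ref{thm:represent}.
\end{proof}

\end{document}
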